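# The Range of Compound Gaussian Estimators for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound Gaussian (CG) estimators, such as the algorithm G-CG-LS and the network DR-CG-Net of Lyons, Raj, and Cheney, write a signal as the entrywise product of a scale vector and a Gaussian vector with a structured covariance. In this paper, we ask which signals such an estimator can output at all when the scale prior is unrestricted. For every covariance sparsity pattern, we show that the infimal condition number at which a given signal can be output is exactly $\coth^2(d/4)$. Here $d$ is the smallest log-Lipschitz constant of a gain that moves the signal into the null space of the sensing matrix. For $m$ Gaussian measurements of a dense signal of length $n$, this condition number has order $(n/m)^2$ for tridiagonal covariances, $(n/m)\ln(n/m)$ for nearest-neighbor covariances on an image grid, and $n/m$ for full covariances. Below these orders, the error has a floor that no scale prior, network depth, or amount of training removes. Conversely, one signal-independent covariance of condition number $(4+\epsilon)n/m$ approximates dense signals with vanishing error.

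**Index Terms.** Inverse problems, compound Gaussian priors, algorithm unrolling, least squares methods, phase transitions.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Hadamard product. |
| $D_z$ | Diagonal matrix with diagonal $z$. |
| $\mathbf e_i,\ \mathbf 1$ | Standard basis vector and vector of ones. |
| $\lVert\cdot\rVert$ | Euclidean norm or spectral norm. |
| $\operatorname{cond}(P)$ | Ratio of the extreme eigenvalues of $P\succ0$. |
| $\xi$ | Standard Gaussian vector in $\mathbb R^n$. |
| $\lesssim,\ \gtrsim$ | Inequality up to an absolute constant, unless stated otherwise. |

## I. Introduction

Learned solvers for linear inverse problems often combine a flexible trained component with a fixed model-based one. The fixed component determines what training cannot change.

The compound Gaussian (CG) prior, which comes from the statistics of natural images [1], leads to such a solver. Lyons, Raj, and Cheney [2] introduced an iterative algorithm, G-CG-LS, that accepts a general prior on the scale variable. They unrolled it into a network, DR-CG-Net, that learns this prior together with a scaled identity, diagonal, tridiagonal, or full Gaussian covariance. They suggest that the network does well on small training sets because its architecture confines the outputs to a CG class, but they do not identify this set of outputs.

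Existing theory addresses other questions. Generalization bounds for CG networks are proved in [3], assuming that the covariance spectrum lies in a fixed interval. They compare test loss with training loss, but do not say whether the training loss can be small. Error bounds for hierarchical Bayesian estimators [4] and asymptotics for reweighted least squares [5] concern prescribed priors or reweighting rules. Limits that hold for a whole estimator format have been studied in other settings, such as time-frequency masking [6].

### A. Contributions

This paper determines the covariance that a CG estimator needs in order to output a given signal. In particular, we:

1. Derive an exact formula for the required condition number under an arbitrary covariance sparsity pattern (Theorem 2).
2. Locate the resulting phase transition for Gaussian measurements. It is exact for diagonal covariances, sharp in order for tridiagonal and grid covariances, and sharp in the leading constant for full covariances (Theorem 3).
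3. Prove an error floor that holds simultaneously for all scale priors and all trained weights (Theorem 4 and Corollary 5).
4. Construct one covariance, depending only on the sensing matrix, whose error vanishes at a condition number within a constant factor of the lower bound (Theorem 6).

The diagonal case reduces to classical results, reviewed in Section II-B. To our knowledge, the results for correlated Gaussian variables are new.

## II. Background

Throughout, the measurements of $c\in\mathbb R^n$ are $y=Ac+\nu$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $\nu$ is noise.

### A. Compound Gaussian Estimators

The methods of [2] write $c=z\odot u$ with $z\in[0,\infty)^n$ and use the cost function

$$F(u,z)=\tfrac12\|y-A(z\odot u)\|^2+\tfrac12u^TP^{-1}u+\mathcal R(z).$$

Here $P\succ0$ is proportional to the covariance of $u$, and $\mathcal R$ encodes the scale prior. Minimizing over $u$ and multiplying by $z$ gives the estimate

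$$\hat c(y;z,P)=WA^T(I+AWA^T)^{-1}y,\qquad W=D_zPD_z. \tag{1}$$

We call any method that returns (1), for some $z$, a *CG estimator*. This covers every stationary point of $F$ and the output of G-CG-LS after any number of iterations. It also covers the Hadamard product block of DR-CG-Net for any weights. We assume the exact Tikhonov step and exclude the optional refinement block of [2].

Setting $w=y-A\hat c=(I+AWA^T)^{-1}y$ in (1) shows that

$$\hat c=D_zPD_zA^Tw. \tag{2}$$

### B. Scaled Projections and Jordan Products

For diagonal $P$, (1) is a diagonally weighted least squares estimate. Such estimates are bounded uniformly in the weights [7], and they are described geometrically by basic solutions and sign patterns [8], [9]. The threshold $m=n/2$ in this case follows from Wendel's theorem [10]. Uniform boundedness extends to diagonally dominant weights and to nonnegative combinations of fixed semidefinite matrices [11]. Leamer [12] described the posterior means obtained when a covariance lies between two fixed matrices. In (1), by contrast, the spectrum and sparsity of $P$ are constrained while the diagonal scaling is free.

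Strang and Nicholson [13], [14] showed that positive definite $H$ and $P$ satisfy $HP+PH\succ0$ whenever

$$\big(\sqrt{\operatorname{cond}(H)}-1\big)\big(\sqrt{\operatorname{cond}(P)}-1\big)<2.$$

Lemma 1 in the Appendix localizes this result with no loss in the constant. For diagonal $H$, only the ratios between entries coupled by $P$ matter.

### C. Gaussian Tools

The statistical dimension of a closed convex cone $K\subseteq\mathbb R^n$ is

$$\delta(K)=\mathbb E\Big(\max_{k\in K,\ \|k\|\le1}\langle\xi,k\rangle\Big)^2.$$

It is monotone under inclusion and additive over Cartesian products. Besides Gaussian concentration, we use two published results.

*Kinematic bound* [15, Theorem I]. Let $A$ have independent standard Gaussian entries, let $\eta\in(0,1)$, and set $a_\eta=\sqrt{8\ln(4/\eta)}$. The event $K\cap\ker A\ne\{0\}$ has probability at most $\eta$ if $m\ge\delta(K)+a_\eta\sqrt n$. It has probability at least $1-\eta$ if $m\le\delta(K)-a_\eta\sqrt n$.

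*Gordon's inequality* [16, Theorem 1.4]. Let $X_{w,t}$ and $Y_{w,t}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb E(X_{w,t}-X_{w',t'})^2\le\mathbb E(Y_{w,t}-Y_{w',t'})^2$, with equality when $w=w'$. Then $\mathbb E\min_w\max_tX_{w,t}\ge\mathbb E\min_w\max_tY_{w,t}$.

## III. The Range of a CG Estimator

Define the *range*

$$\operatorname{Ran}(A,P)=\{D_zPD_zA^Tw:\ z\in[0,\infty)^n,\ w\in\mathbb R^m\}.$$

By (2), it contains every output of every CG estimator with covariance $P$. Conversely, each signal in the range is recovered to arbitrary accuracy under some well-behaved prior.

**Proposition 1.** *Let $c\in\operatorname{Ran}(A,P)$, $y=Ac$, and $\epsilon>0$. There is a strongly convex quadratic $\mathcal R$ on $[0,\infty)^n$ such that every global minimizer $(u^*,z^*)$ of $F$ satisfies $\|z^*\odot u^*-c\|<\epsilon$.*

### A. Covariance Structures

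Let $G$ be a graph on $\{1,\dots,n\}$. Write $\mathcal P_G$ for the symmetric positive definite matrices whose off-diagonal entries vanish outside the edges of $G$. The edgeless graph, the path, and the complete graph give the diagonal, tridiagonal, and full structures of [2]. A diagonal rescaling of $P$ can be absorbed into $z$, so the scaled identity and diagonal structures have the same range.

The quantity of interest is

$$\kappa_G(c)=\inf\{\operatorname{cond}(P):\ P\in\mathcal P_G,\ c\in\operatorname{Ran}(A,P)\},$$

with $\inf\emptyset=\infty$. We make two standing assumptions:

- (H1) $A$ has no zero column.
- (H2) $c$ does not vanish identically on any connected component of $G$.

Assumption (H2) loses nothing, since a component on which $c$ vanishes can be deleted by setting $z=0$ there.

**Definition 1.** For $d\ge0$, the cone of *gains of slope $d$* is

$$K_G(d)=\{h\in[0,\infty)^n:\ h_j\le e^dh_i\text{ whenever }i,j\text{ are adjacent}\}.$$

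A gain $h$ *cancels* $c$ if $h\neq0$ and $A(h\odot c)=0$. The *cancellation slope* $d_G(c)\in[0,\infty]$ is the infimum of those $d$ for which some $h\in K_G(d)$ cancels $c$.

Thus $d_G(c)$ measures how abruptly $c$ must be modulated before it becomes invisible to $A$.

### B. Minimal Condition Number

**Theorem 2.** *With the conventions $\coth0=\infty$ and $\coth\infty=1$,*

$$\boxed{\ \kappa_G(c)=\coth^2\!\big(d_G(c)/4\big).\ }$$

*More precisely, let $0<d<\infty$ and $\kappa=\coth^2(d/4)$.*

1. *If some $h\in K_G(d)$ cancels $c$, then $c\notin\operatorname{Ran}(A,P)$ for every $P\in\mathcal P_G$ with $\operatorname{cond}(P)<\kappa$.*
2. *Otherwise, $c\in\operatorname{Ran}(A,P)$ for some $P\in\mathcal P_G$ with $\operatorname{cond}(P)\le\kappa$.*

*If $c$ has no zero entry, the same statements hold with $P^{-1}\in\mathcal P_G$ in place of $P\in\mathcal P_G$.*

Proposition 1 and Theorem 2 are proved in Appendices C and D. The definition of $\kappa_G(c)$ is a nonconvex problem in $(P,z,w)$, and the theorem reduces it to bisection over linear feasibility problems. The last statement covers Gaussian variables that are Markov fields on $G$.

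We note three consequences.

First, if $G$ is connected, compactness shows that $d_G(c)=0$ only when $Ac=0$. Hence every signal outside $\ker A$ lies in the range of some tridiagonal covariance. Connected structures differ only in the conditioning they need.

Second, if $G$ is edgeless, then $\kappa_G(c)$ is either $1$ or $\infty$. It equals $1$ exactly when some vector in the row space of $A$ has the signs of $c$, which is the classical sign criterion.

Third, suppose $A$ has nonnegative entries, as a pixel-basis Radon matrix does. Every nonnegative image then lies in $\operatorname{Ran}(A,I)$, by taking $w=\mathbf 1$ and $z_i^2=c_i/(A^T\mathbf 1)_i$. The range therefore excludes no image in tomography. Compressive sensing behaves very differently.

## IV. Compressive Sensing

In this section, $A$ has independent standard Gaussian entries and $c$ is fixed. We measure the spread of $c$ by

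$$s=\|c\|_1^2/\|c\|^2\in[1,n],$$

and call a signal *dense* if $s$ is of order $n$. For example, $s/n$ has a positive limit when the entries of $c$ are independent draws from a CG distribution of finite variance.

### A. Phase Transitions

For $\kappa>1$, define

$$d(\kappa)=4\operatorname{artanh}(\kappa^{-1/2}),\qquad \delta_G(\kappa)=\delta\big(c\odot K_G(d(\kappa))\big).$$

The *$q$-dimensional grid*, for $q\in\{1,2,3\}$, is the nearest-neighbor graph on $\{1,\dots,N\}^q$, where $n=N^q$. Set

$$\rho_1(t)=t^{-1/2},\qquad\rho_2(t)=t^{-1}\ln(1+t),\qquad\rho_3(t)=t^{-1}.$$

**Theorem 3.** *Let $\kappa>1$ and $\eta\in(0,1)$. If $m\ge\delta_G(\kappa)+a_\eta\sqrt n$, then $\kappa_G(c)\le\kappa$ with probability at least $1-\eta$. If $m\le\delta_G(\kappa)-a_\eta\sqrt n$, then $\kappa_G(c)\ge\kappa$ with probability at least $1-\eta$. The threshold satisfies the following.*

1. *For the edgeless graph, $\delta_G(\kappa)=n/2$.*
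2. *For the $q$-dimensional grid and $2\le\kappa\le N^2$,*
$$s\,\rho_q(\kappa)\lesssim\delta_G(\kappa)\lesssim n\,\rho_q(\kappa).$$
3. *For the complete graph, with $b=2\sqrt\kappa/(\kappa+1)$,*
$$\frac{b\sqrt{2s/\pi}}{1+b}\le\sqrt{\delta_G(\kappa)}\le\frac{b\sqrt{2s/\pi}+2}{1-b}.$$
*In particular, $\delta_G(\kappa)\sim 8s/(\pi\kappa)$ when $\kappa\to\infty$ and $s/\kappa\to\infty$.*

Theorem 3 is proved in Appendix E and summarized in Table I. The logarithm for $q=2$ has the same origin as the one in the Ajtai–Komlós–Tusnády matching theorem [17].

**Table I.** Condition number needed to output a dense signal, as $n\to\infty$ at a small fixed sampling ratio $m/n$.

| Covariance structure | $\kappa_G(c)$ |
|---|---|
| Scaled identity or diagonal | $\infty$ |
| Tridiagonal | order $(n/m)^2$ |
| Two-dimensional grid | order $(n/m)\ln(n/m)$ |
| Three-dimensional grid | order $n/m$ |
| Full | asymptotic to $8s/(\pi m)$ as $m/n\to0$ |

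These requirements do not come from a lack of information. They apply even when $c$ is known in advance, whereas a single noiseless Gaussian measurement almost surely distinguishes the members of any finite family of signals.

### B. Error Floor

A signal outside the range could still be close to it. To exclude this, define for $\ell>0$

$$\Phi_\ell=\{\phi\in[-1,1]^n:\ |\phi_i-\phi_j|\le1/\ell\text{ for adjacent }i,j\},\qquad \omega_\ell(c)=\mathbb E\max_{\phi\in\Phi_\ell}\langle\xi,c\odot\phi\rangle.$$

**Theorem 4.** *Fix $\ell>0$. With probability at least $1-2e^{-m/2}$, the inequality*

$$3\sqrt n\,\|\hat c(y;z,P)-c\|\ \ge\ \omega_\ell(c)-2\sqrt m\,\|c\|-\Big(1+\frac{\sqrt{\operatorname{cond}(P)}}{4\ell}\Big)\|y\| \tag{3}$$

*holds simultaneously for all $P\in\mathcal P_G$, $z\in[0,\infty)^n$, and $y\in\mathbb R^m$.*

**Corollary 5.** *There is an absolute constant $\epsilon_0>0$ with the following property. Fix $\kappa\ge1$. Each statement below holds with probability at least $1-3e^{-m/2}$, simultaneously for all $z$, all $P\in\mathcal P_G$ with $\operatorname{cond}(P)\le\kappa$, and all noise with $\|\nu\|\le\|Ac\|$.*

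1. *For any $G$, if $\kappa m\le s/400$, then $\|\hat c-c\|\ge\frac18\sqrt{s/n}\,\|c\|$.*
2. *For the $q$-dimensional grid, if $\kappa\le N^2$ and $m\le\epsilon_0s\rho_q(\kappa)$, then $\|\hat c-c\|\ge\epsilon_0\sqrt{\rho_q(\kappa)s/n}\,\|c\|$.*

Both results are proved in Appendix F. They allow $z$ and $P$ to depend on $A$, on the training data, and on $c$ itself. In particular, a CG estimator with a scaled identity covariance cannot fit even one dense training signal at a low sampling ratio. Likewise, the spectral interval assumed in [3] needs an endpoint ratio of order at least $n/m$ before (1) can have small error on dense signals.

### C. A Shared Covariance

The covariance constructed in Theorem 2 depends on the signal, whereas DR-CG-Net uses one covariance for all signals. For approximate recovery with a full covariance, sharing costs only a constant factor. Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $\mu=\sqrt n\,\|c\|_3^3/\|c\|^3\ge1$.

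**Theorem 6.** *Let $\gamma>4$, $\kappa=\gamma n/m$, and $P=\Pi+\kappa(I-\Pi)$. There is a constant $C_\gamma$, depending only on $\gamma$, such that every $c\ne0$ satisfies*

$$\mathbb E\inf_{z\ge0}\frac{\|\hat c(Ac;z,P)-c\|}{\|c\|}\le C_\gamma\Big(\mu^{1/3}\Big(\frac mn\Big)^{1/6}+\frac1m\Big).$$

Theorem 6 is proved in Appendix G. On any finite family of signals the measurements are almost surely distinct, so the required scales can be written as a function of $y$.

To compare the constants, let $m\to\infty$, $m/n\to0$, and $s/n\to\theta>0$, with $\mu$ bounded and $y=Ac$. Inequality (3) with $\ell=1/2$ shows that every covariance of condition number at most $\gamma n/m$ has relative error at least

$$\tfrac13\big(\sqrt{2\theta/\pi}-\sqrt\gamma/2\big)-o(1)$$

with probability tending to one. Vanishing error is therefore impossible for $\gamma<8\theta/\pi$, and it is attained by one shared covariance for $\gamma>4$. For signals with entries $\pm1$, the two constants differ by a factor of $\pi/2$.

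## V. Conclusion and Future Work

Once the scale prior is unrestricted, the signals a CG estimator can output are governed by its Gaussian covariance. We gave an exact formula for the conditioning that each signal requires under any sparsity pattern. For Gaussian measurements, the formula separates the diagonal, tridiagonal, and full structures of [2]. It also shows that a two-dimensional nearest-neighbor covariance, with $O(n)$ parameters, comes within a logarithmic factor of a full one.

These results concern representability and do not show that training finds the required scales. They do not cover posterior means, truncated Tikhonov iterations, or the refinement block. The lower bounds also weaken for highly compressible signals, where $s\ll n$. The sharp constant for a shared covariance remains open, as does the conditioning needed for exact recovery with a shared sparse covariance.

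## VI. Appendix

We repeatedly use the following identity. If $\tilde c=D_zPD_zg$ and $x=z\odot g$, then

$$g\odot\tilde c=x\odot Px. \tag{4}$$

### A. Jordan Product Bound

The next proof uses periodic extension, a device familiar from Boas's proof of Bernstein's inequality [18].

**Lemma 1.** *Let $P\in\mathcal P_G$ have spectrum in $[1,\kappa]$, let $d>0$, and let $h\in K_G(d)$. For every $x\in\mathbb R^n$,*

$$\langle h,x\odot Px\rangle\ge\frac{\kappa+1-(\kappa-1)\cosh(d/2)}2\sum_jh_jx_j^2.$$

*The coefficient on the right is positive exactly when $\kappa<\coth^2(d/4)$.*

*Proof.* On each component of $G$, the gain $h$ is either zero or strictly positive, and $P$ is block diagonal across components. We may therefore assume $h_j=e^{\varphi_j}$, with $|\varphi_j-\varphi_l|\le d$ on edges.

Let $P_0=P-\frac{\kappa+1}2I$, so that $\|P_0\|\le\frac{\kappa-1}2$, and let $r_j=\sqrt{h_j}\,x_j$. By symmetry of $P_0$,

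$$\langle h,x\odot P_0x\rangle=\sum_{j,l}(P_0)_{jl}\,r_jr_l\cosh\frac{\varphi_j-\varphi_l}2. \tag{5}$$

For $|t|\le d$, we have the absolutely convergent Fourier series

$$\cosh\frac t2=\sum_{k\in\mathbb Z}a_ke^{\mathrm i\pi kt/d},\qquad a_k=(-1)^k\frac{2d\sinh(d/2)}{d^2+4\pi^2k^2}.$$

Evaluating at $t=d$ gives $\sum_k|a_k|=\cosh(d/2)$.

Every nonzero term of (5) has $|\varphi_j-\varphi_l|\le d$. Hence (5) equals $\sum_ka_k\,(r^{(k)})^*P_0r^{(k)}$, where $r^{(k)}_j=r_je^{-\mathrm i\pi k\varphi_j/d}$. Since $\|r^{(k)}\|=\|r\|$, its absolute value is at most $\frac{\kappa-1}2\cosh(d/2)\|r\|^2$. Adding $\frac{\kappa+1}2\|r\|^2$ proves the inequality.

The last claim follows from $\coth^2(d/4)=\frac{\cosh(d/2)+1}{\cosh(d/2)-1}$. ∎

### B. Gaussian Width Bound

For $q=2$, the next proof adapts the stopped multiscale construction used in lower bounds for optimal matching [17], [19].

**Lemma 2.** *For the $q$-dimensional grid and $1\le\ell\le N$,*

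$$\omega_\ell(c)\gtrsim\|c\|_1\sqrt{\rho_q(\ell^2)}.$$

*Proof.* Add wraparound edges to form a torus, and let $\Phi'_\ell\subseteq\Phi_\ell$ and $\omega'_\ell\le\omega_\ell$ be the corresponding set and width. The function $\omega_\ell'$ is convex and positively homogeneous. It is also invariant under sign changes and cyclic shifts. Averaging $|c|$ over all shifts gives

$$\omega_\ell(c)\ge\frac{\|c\|_1}n\,\omega'_\ell(\mathbf 1).$$

It remains to show that $\omega'_\ell(\mathbf 1)\gtrsim n\sqrt{\rho_q(\ell^2)}$.

The choice $\phi_i=\operatorname{sign}(\xi_i)/(2\ell)$ gives $\omega'_\ell(\mathbf 1)\gtrsim n/\ell$. This settles $q=3$, and also $q=2$ when $\ell<4$.

For $q=1$, let $L=\lfloor\ell\rfloor$ and take $\lfloor N/L\rfloor$ disjoint intervals of length $L$. On each interval, place the tent $\min(j-\frac12,L-j+\frac12)/\ell$, $1\le j\le L$, with the sign that makes its inner product with $\xi$ nonnegative. The sum lies in $\Phi'_\ell$, and each tent has norm at least $L^{3/2}/(4\ell)$. Hence $\omega'_\ell(\mathbf 1)\gtrsim n/\sqrt\ell$.

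For $q=2$ and $\ell\ge4$, let $r=\lfloor\log_4\ell\rfloor$. Identify the vertices with the centers of the unit cells of $[0,N]^2$. Cover at least a quarter of this square by disjoint lattice squares of side $4^r$. Repeatedly divide each into 16 equal squares, stopping at side 4. This gives $r$ levels of squares.

*Test functions.* Let $\chi_1$ be the piecewise linear function with values $0,\frac14,0,-\frac14,0$ at $0,\frac14,\frac12,\frac34,1$, and let $\chi_2(t)=\min(t,1-t)$. For a square $Q$ of side $L$ with lower left corner $(a_1,a_2)$, set

$$f_Q(t)=L\,\chi_1\Big(\frac{t_1-a_1}L\Big)\chi_2\Big(\frac{t_2-a_2}L\Big)$$

on $Q$, and $f_Q=0$ elsewhere. Then $|f_Q|\le L/8$, both partial derivatives are at most $1/2$ in absolute value, and $f_Q$ is bilinear on each of the 16 subsquares.

Viewed as vectors on the grid, the Haar functions $H_Q=\operatorname{sign}f_Q$ are mutually orthogonal, with $\|H_Q\|=L$ and $\langle H_Q,f_Q\rangle=L^3/32$. Thus the variables $\xi_Q=\langle\xi,H_Q\rangle/L$ are independent standard Gaussians.

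*Stopping rule.* Working from large squares to small ones, let $\psi_Q=\sum_{Q'\supsetneq Q}\varepsilon_{Q'}f_{Q'}$. Call $Q$ *active* if both partial derivatives of $\psi_Q$ are at most $\sqrt{2r}$ in absolute value inside $Q$. Set $\varepsilon_Q=\operatorname{sign}\xi_Q$ if $Q$ is active, and $\varepsilon_Q=0$ otherwise.

Since $\psi_Q$ is bilinear on $Q$, activity is decided by four numbers, its slopes along the four sides. Each is a sum of at most $r$ of the $\varepsilon_{Q'}$, with deterministic coefficients in $[-\frac12,\frac12]$. Along a nested chain of squares the $\varepsilon_{Q'}$ are martingale differences, so each slope has second moment at most $r/4$. By Chebyshev's inequality, $Q$ is active with probability at least $1/2$.

*Admissibility.* Let $\psi=\sum_Q\varepsilon_Qf_Q$. Near almost every covered point, $\psi=\psi_Q\pm f_Q$, where $Q$ is the smallest active square containing the point. The partial derivatives of $\psi$ are therefore bounded by $\sqrt{2r}+\frac12\le2\sqrt r$. Also $|\psi|\le4^r/6\le\ell$, and $\psi$ vanishes on the boundary of $[0,N]^2$. Hence $\psi/(2\ell\sqrt r)\in\Phi'_\ell$.

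*Correlation.* The variable $\xi_Q$ is independent of $\xi-\xi_QH_Q/L$, and the latter determines whether $Q$ is active. Thus

$$\mathbb E\,\varepsilon_Q\langle\xi,f_Q\rangle=\mathbb P(Q\text{ is active})\sqrt{2/\pi}\;L^2/32\gtrsim L^2.$$

Summing over all $r$ levels gives $\mathbb E\langle\xi,\psi\rangle\gtrsim nr$. Therefore $\omega'_\ell(\mathbf 1)\gtrsim n\sqrt r/\ell$, as required. ∎

### C. Proposition 1 Details

*Proof of Proposition 1.* Write $c=WA^Tw$ with $W=D_zPD_z$, and let $M=AWA^T$. Since $y=Mw$, equation (1) gives

$$c-\hat c(y;tz,P)=WA^T(I+t^2M)^{-1}w.$$

As $t\to\infty$, this tends to $WA^Tw_0$ for some $w_0\in\ker M$. The limit is zero because $W\succeq0$. Fix $t$ such that the error is below $\epsilon/2$.

Take $\mathcal R(z')=\lambda\|z'-tz\|^2$. Then $F$ is coercive, and any minimizer satisfies

$$\lambda\|z^*-tz\|^2\le F(0,tz)=\|y\|^2/2.$$

Moreover, $z^*\odot u^*=\hat c(y;z^*,P)$ is continuous in $z^*$. The claim follows for large $\lambda$. ∎

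### D. Theorem 2 Details

*Proof of Theorem 2.* For statement 1, suppose that $h\in K_G(d)$ cancels $c$ and that $c=D_zPD_zg$, where $g=A^Tw$ and $\operatorname{cond}(P)<\kappa$. With $x=z\odot g$, identity (4) gives

$$0=\langle w,A(h\odot c)\rangle=\langle h,x\odot Px\rangle.$$

Lemma 1, applied to $P/\lambda_{\min}(P)$, forces $x=0$ on every component where $h>0$. Then $c=D_zPx$ vanishes on such a component, contradicting (H2).

For statement 2, the set

$$\{A(h\odot c):\ h\in K_G(d),\ \langle\mathbf 1,h\rangle=1\}$$

is compact and convex, and it excludes the origin. Hence some $w$ has positive inner product with all of its elements. This is an open condition on $w$, so by (H1) we may assume that $g=A^Tw$ has no zero entry.

Let $v=g\odot c$. For small $\epsilon>0$, the vector $v-\epsilon\mathbf 1$ has nonnegative inner product with all of $K_G(d)$. By Farkas' lemma,

$$v=\lambda+\sum_{(i,j)}f_{ij}\big(e^{d/2}\mathbf e_i-e^{-d/2}\mathbf e_j\big), \tag{6}$$

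where the vector $\lambda$ has positive entries, $f_{ij}\ge0$, and the sum runs over ordered adjacent pairs.

We realize each term of (6) by a $2\times2$ block. Let

$$B=\frac1{\sinh(d/2)}\begin{bmatrix}\cosh(d/2)&-1\\-1&\cosh(d/2)\end{bmatrix},\qquad a=\begin{bmatrix}e^{d/4}\\e^{-d/4}\end{bmatrix}.$$

The eigenvalues of $B$ are $\tanh(d/4)$ and $\coth(d/4)$, and $a\odot Ba=(e^{d/2},-e^{-d/2})^T$. With the $n\times2$ matrices $E_{ij}=[\,e^{d/4}\mathbf e_i\ \ \ e^{-d/4}\mathbf e_j\,]$, define

$$M=D_\lambda+\sum_{(i,j)}f_{ij}E_{ij}BE_{ij}^T,\qquad D_x^2=D_\lambda+\sum_{(i,j)}f_{ij}E_{ij}E_{ij}^T.$$

The second right-hand side is a positive diagonal matrix, so it defines a vector $x>0$. By construction, $M\in\mathcal P_G$, $M\mathbf 1=v$, and

$$\tanh(d/4)\,D_x^2\preceq M\preceq\coth(d/4)\,D_x^2.$$

Let $S=D_{\operatorname{sign}g}$, and set

$$P=SD_x^{-1}MD_x^{-1}S,\qquad z_i=x_i/|g_i|.$$

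Then $P\in\mathcal P_G$ and $\operatorname{cond}(P)\le\kappa$. Since $D_zSD_x^{-1}=D_g^{-1}$, we obtain

$$D_zPD_zg=D_g^{-1}M\mathbf 1=D_g^{-1}v=c.$$

This proves statement 2. The formula for $\kappa_G(c)$ follows by letting $d$ tend to $d_G(c)$ from above in statement 1 and from below in statement 2.

Finally, consider the constraint $P^{-1}\in\mathcal P_G$. For statement 1, let $u=Px$, so that $c=z\odot u$ and $g\odot c=u\odot P^{-1}u$. Then apply Lemma 1 to $P^{-1}$ and $u$. For statement 2, take $S=D_{\operatorname{sign}c}$, $P^{-1}=SD_x^{-1}MD_x^{-1}S$, and $z_i=|c_i|/x_i$. Then $P^{-1}Sx=SD_x^{-1}v=D_zg$, so $D_zPD_zg=D_zSx=c$. ∎

### E. Theorem 3 Details

*Proof of Theorem 3.* Write $d=d(\kappa)$. By (H2), $h\odot c\ne0$ for every nonzero $h\in K_G(d)$. So some gain in $K_G(d)$ cancels $c$ exactly when $c\odot K_G(d)$ meets $\ker A$ nontrivially. The transition now follows from Theorem 2 and the kinematic bound.

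*Edgeless graph.* The cone is an orthant, whose statistical dimension is $n/2$.

*Complete graph.* Since $(1+b)/(1-b)=e^d$,

$$K_G(d)=\{t(\mathbf 1+b\phi):\ t\ge0,\ \phi\in[-1,1]^n\}.$$

The norm of $c\odot(\mathbf 1+b\phi)$ lies between $(1-b)\|c\|$ and $(1+b)\|c\|$. The maximum $Z$ in the definition of $\delta_G(\kappa)=\mathbb EZ^2$ therefore satisfies

$$\frac{\langle\xi,c\rangle+b\|\xi\odot c\|_1}{(1+b)\|c\|}\le Z\le\frac{|\langle\xi,c\rangle|+b\|\xi\odot c\|_1}{(1-b)\|c\|}.$$

Take expectations on the left and $L^2$ norms on the right. The stated bounds follow from $\mathbb E\|\xi\odot c\|_1=\sqrt{2/\pi}\,\|c\|_1$ and $\operatorname{Var}\|\xi\odot c\|_1\le\|c\|^2$.

*Grid, lower bound.* Let $\ell=\sqrt\kappa$. For $\phi\in\Phi_\ell$, the gain $h=2\cdot\mathbf 1+\phi$ has entries in $[1,3]$. Its logarithm changes by at most $1/\ell\le d$ across an edge. Hence $\sqrt{\delta_G(\kappa)}\ge\omega_\ell(c)/(3\|c\|)$, and Lemma 2 gives the bound.

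*Grid, upper bound.* Let $\ell=\lfloor\sqrt\kappa\rfloor$. Since $\kappa\ge2$, we have $d\le5/\ell$. Partition the grid into at most $n/\ell^q$ boxes $Q$ whose sides contain between $\ell$ and $2\ell$ vertices. Dropping the edges between boxes gives

$$\delta_G(\kappa)\le\sum_Q\delta\big(c_Q\odot K_Q(d)\big).$$

Boxes with $c_Q=0$ contribute nothing.

Fix another box, with graph Laplacian $\Delta$, and let $\Gamma=(I+\ell^2\Delta)^{-1}$. Normalize a nonzero $h\in K_Q(d)$ by $\max_ih_i=1$. The box has diameter at most $6\ell$, so $h_i\ge e^{-30}$. Also $|h_i-h_j|\le d$ on edges. Consequently,

$$\|c_Q\odot h\|\gtrsim\|c_Q\|,\qquad h^T\Gamma^{-1}h\lesssim|Q|.$$

By the Cauchy–Schwarz inequality,

$$\delta\big(c_Q\odot K_Q(d)\big)\lesssim\frac{|Q|}{\|c_Q\|^2}\,\mathbb E\big[(\xi\odot c)_Q^T\,\Gamma\,(\xi\odot c)_Q\big]\le|Q|\max_i\Gamma_{ii}.$$

The normalized eigenvectors of $\Delta$ are products of cosines, with squared entries at most $2^q/|Q|$. If the sides are $L_1,\dots,L_q$, the eigenvalues are

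$$\sum_{j=1}^q4\sin^2\frac{\pi k_j}{2L_j}\ge\frac{\|k\|^2}{\ell^2},\qquad 0\le k_j<L_j.$$

Thus $|Q|\,\Gamma_{ii}\lesssim\sum_k(1+\|k\|^2)^{-1}$. This sum has order at most $1$, $\ln(1+\ell)$, and $\ell$ for $q=1,2,3$, respectively. Multiplying by $n/\ell^q$ completes the proof. ∎

### F. Theorem 4 and Corollary 5 Details

*Proof of Theorem 4.* Define

$$T(A)=\min_{\|w\|=1}\ \max_{t\in c\odot\Phi_\ell}w^TAt.$$

Compare $X_{w,t}=w^TAt$ with $Y_{w,t}=\langle\xi,t\rangle+\|c\|\langle\xi',w\rangle$, where $\xi'$ is an independent standard Gaussian vector in $\mathbb R^m$. We have

$$\mathbb E(X_{w,t}-X_{w',t'})^2=\|t-t'\|^2+\langle t,t'\rangle\|w-w'\|^2$$

and $\langle t,t'\rangle\le\|c\|^2$. Gordon's inequality therefore gives $\mathbb ET(A)\ge\omega_\ell(c)-\sqrt m\|c\|$.

In the Frobenius norm, $T$ is $\|c\|$-Lipschitz and the spectral norm is 1-Lipschitz. Also $\mathbb E\|A\|\le\sqrt n+\sqrt m$. By Gaussian concentration, with probability at least $1-2e^{-m/2}$,

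$$T(A)\ge\omega_\ell(c)-2\sqrt m\|c\|\quad\text{and}\quad\|A\|\le3\sqrt n. \tag{7}$$

The rest of the proof is deterministic. Fix $P$, $z$, and $y$. Let $\kappa=\operatorname{cond}(P)$, $w=y-A\hat c$, and $g=A^Tw$. If $w=0$, then $\hat c=0$ by (2), and (3) holds because $\omega_\ell(c)\le\sqrt n\|c\|$.

Suppose $w\neq0$. Set $d=4/\sqrt\kappa$, so that $\kappa<\coth^2(d/4)$, and set $h_0=1+1/(\ell d)$. For $\phi\in\Phi_\ell$, the entries of $h=h_0\mathbf 1-\phi$ are at least $1/(\ell d)$ and change by at most $1/\ell$ across an edge. Thus $h\in K_G(d)$. By (2), (4), and Lemma 1, $\langle h,g\odot\hat c\rangle\ge0$. It follows that

$$\langle\phi,g\odot\hat c\rangle\le h_0\langle w,A\hat c\rangle=h_0\langle w,y-w\rangle\le h_0\|w\|\|y\|.$$

In addition, $\langle\phi,g\odot(c-\hat c)\rangle\le\|A\|\|w\|\|c-\hat c\|$. Add these two bounds, maximize over $\phi$, and divide by $\|w\|$ to obtain

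$$T(A)\le h_0\|y\|+\|A\|\|c-\hat c\|.$$

Together with (7), this is (3). ∎

*Proof of Corollary 5.* With probability at least $1-e^{-m/2}$, we have $\|Ac\|\le2\sqrt m\|c\|$, and so $\|y\|\le4\sqrt m\|c\|$. Then (3) gives

$$3\sqrt n\,\frac{\|\hat c-c\|}{\|c\|}\ge\frac{\omega_\ell(c)}{\|c\|}-\sqrt m\Big(6+\frac{\sqrt\kappa}\ell\Big).$$

For statement 1, take $\ell=1/2$, so that $\Phi_\ell=[-1,1]^n$. The right side is at least $\sqrt{2s/\pi}-8\sqrt{\kappa m}\ge\frac38\sqrt s$.

For statement 2, take $\ell=\sqrt\kappa$. By Lemma 2, the first term is $\gtrsim\sqrt{s\rho_q(\kappa)}$. The second term is $7\sqrt m$, which is at most half of the first when $\epsilon_0$ is small. ∎

### G. Theorem 6 Details

We construct a point $c'$ of the range near $c$, and then correct its measurements.

*Proof of Theorem 6.* Implied constants here depend only on $\gamma$. Normalize $\|c\|^2=n$, and set $\sigma=m/n$ and $\beta=\mu^{1/3}\sigma^{1/6}$. The choice $z=0$ has relative error 1, so we may assume that $\beta$ is below a small constant depending on $\gamma$. Then $\sqrt\sigma\le\beta^3$, so $\kappa$ and $n$ are large. Also $\|c\|_\infty\le(n\mu)^{1/3}\le\beta\sqrt n$.

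*Step 1: the row space.* Let $p=\Pi c$ and $\tau=\|p\|^2/n$. The variable $\tau$ has the $\operatorname{Beta}(\frac m2,\frac{n-m}2)$ law, with mean $\sigma$ and variance at most $2\sigma^2/m$. Hence the event

$$\mathcal E=\{(4+\gamma)/2\le\kappa\tau\le2\gamma\}$$

fails with probability $\lesssim1/m$. Outside $\mathcal E$ we take $z=0$.

Rotation invariance gives two facts. First, given $\tau$,

$$p=\tau c+\sqrt{n\tau(1-\tau)}\,\vartheta,$$

where $\vartheta$ is uniform on the unit sphere of $c^\perp$. The projection of $\mathbf e_i$ onto $c^\perp$ has norm at least $\sqrt{1-\beta^2}$. So on $\mathcal E$, each $p_i$ has conditional density $\lesssim\sigma^{-1/2}$.

Second, given $p$, the matrix $\Pi'=\Pi-pp^T/\|p\|^2$ projects onto a uniformly random $(m-1)$-dimensional subspace of $\{c,p\}^\perp$. Any vector $v$ determined by $p$ therefore satisfies

$$\mathbb E\big[\|\Pi'v\|^2\mid p\big]\le\tfrac{m-1}{n-2}\|v\|^2\le\sigma\|v\|^2. \tag{8}$$

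*Step 2: truncation.* Let $\bar c_i=c_i$ if $|c_i|\le\beta\kappa|p_i|$, and $\bar c_i=0$ otherwise. Let $\zeta_i=\bar c_i/(\kappa p_i)$, so that $\|\zeta\|_\infty\le\beta$. The density bound gives

$$\mathbb E\big[\|c-\bar c\|^2\,1_{\mathcal E}\big]\lesssim\sum_i\frac{|c_i|^3}{\beta\kappa\sqrt\sigma}\lesssim n\beta^2. \tag{9}$$

*Step 3: a nearby point of the range.* Work on $\mathcal E$. For $\alpha>0$, let $z=\mathbf 1+\zeta/\alpha$ and $W=D_zPD_z$, and define

$$x=z\odot\alpha p=\alpha p+\bar c/\kappa,\qquad u=Px=\alpha p+\bar c-(1-\kappa^{-1})\Pi\bar c,\qquad c'=z\odot u=W(\alpha p).$$

By (4), $\alpha\langle p,c'\rangle=x^TPx$. Since $\langle p,c\rangle=\|p\|^2$, the condition $\langle p,c'-c\rangle=0$ is equivalent to

$$\alpha^2-b_1\alpha+b_0=0,\qquad b_1=1-\frac{2\langle p,\bar c\rangle}{\kappa\|p\|^2},\qquad b_0=\frac{\bar c^TP\bar c}{\kappa^2\|p\|^2}.$$

The coefficients satisfy

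$$|b_1-1|\le\frac2{\kappa\sqrt\tau}\le\kappa^{-1/2},\qquad 0\le b_0\le\frac1{\kappa\tau}\le\frac2{4+\gamma}<\frac14.$$

As $\kappa$ is large, the roots are real and the larger one lies in $[1/3,2]$. We take it as $\alpha$. Then $z\in[\frac12,\frac32]^n$ and $\|u-c\|\le3\|p\|+2\|c-\bar c\|$. Since $\|p\|\lesssim\beta\sqrt n$ and $\|u\|\lesssim\sqrt n$,

$$\|c'-c\|\lesssim\beta\sqrt n+\|c-\bar c\|. \tag{10}$$

*Step 4: the measurement discrepancy.* By the choice of $\alpha$ and the identity $\Pi'c=0$, we have $\Pi(c'-c)=\Pi'c'$. Expanding $c'$ and using $\zeta\odot p=\bar c/\kappa$ gives

$$\Pi'c'=\frac2\kappa\Pi'\bar c+\frac1\alpha\Pi'(\zeta\odot\bar c)-\frac{1-\kappa^{-1}}\alpha\Pi'(\zeta\odot\Pi\bar c).$$

To bound the last term, write $\Pi\bar c=\Pi'\bar c+p\,\langle p,\bar c\rangle/\|p\|^2$. Then

$$\|\zeta\odot\Pi\bar c\|\le\beta\|\Pi'\bar c\|+\frac{\sqrt n}\kappa\Big(1+\frac{\|c-\bar c\|}{\|p\|}\Big).$$

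Apply (8) to $\bar c$ and $\zeta\odot\bar c$, and use (9), $\kappa\sigma=\gamma$, and $\kappa\|p\|^2\ge4n$. This yields

$$\sqrt\kappa\;\mathbb E\big[\|\Pi(c'-c)\|\,1_{\mathcal E}\big]\lesssim\beta\sqrt n. \tag{11}$$

*Step 5: correction.* Let $J=WA^T(AWA^T)^{-1}A$. By (1), $\hat c(Ac;tz,P)\to Jc$ as $t\to\infty$. The matrix $W^{-1/2}JW^{1/2}$ is an orthogonal projection, so

$$\|J\|\le\sqrt{\operatorname{cond}(W)}\le3\sqrt\kappa.$$

Moreover, $J=J\Pi$, and $Jc'=c'$ because $\alpha p$ lies in the row space of $A$. Therefore

$$\|Jc-c\|\le\|c'-c\|+3\sqrt\kappa\,\|\Pi(c'-c)\|.$$

By (9), (10), and (11), the expectation of the right side over $\mathcal E$ is $\lesssim\beta\sqrt n$. Dividing by $\|c\|=\sqrt n$ and adding the probability that $\mathcal E$ fails completes the proof. ∎
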